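\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\hl}{\underline h}
\newcommand{\hu}{\bar h}
\newcommand{\eps}{\varepsilon}
\newcommand{\An}{A_K^{\rm near}}
\newcommand{\Af}{A_K^{\rm far}}
\newcommand{\Ci}{C_{\rm inv}}
\newcommand{\Cr}{C_{\rm rel}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{Step #1.}}\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

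\begin{document}

\title[Superconvergence in adaptive sparse fractional control]{Superconvergence of the control in an adaptive finite element method for sparse optimal control with the integral fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study adaptive linear finite elements for a control constrained problem with an $L^1$ cost term. The state equation is the integral fractional Laplacian of order $\alpha\in(0,2)$ on a Lipschitz polytope $\Omega\subset\R^d$, $d\ge2$, and the control is discretized variationally. Wang, Wang and Zhou showed that the weighted residual estimator decays at the best rate it admits, provided that the initial mesh is fine enough. We remove the fineness condition and identify the rate. For data in $H^{1-\alpha/2}(\Omega)$, and a D\"orfler parameter below a threshold that does not depend on the cost parameters, the estimator is $O(N^{-1/(2(d-1))})$ on meshes with $N$ elements.

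Our main result is that, once a grading step is added to the adaptive loop, the control converges at the doubled rate $N^{-1/(d-1)}$. This holds in $L^1(\Omega)$ and in $L^2$ near the set where the adjoint state reaches the sparsity threshold. It requires data that are also bounded and sufficiently smooth near that set, and either $d\ge3$ or $\alpha>1/4$. For $d=2$ and $\alpha\le1/4$ we obtain every exponent below $3/4+\alpha$. An example shows that no choice of bisection meshes improves the exponent $1/(2(d-1))$ for the energy error or the exponent $1/(d-1)$ for the $L^2$ error of the control.
\end{abstract}

\subjclass[2020]{49J20, 49M25, 65N12, 65N30, 65N50}
\keywords{adaptive finite element; sparse control; fractional Laplacian; a posteriori error estimate; superconvergence}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polytope and let $0<\alpha<2$. This paper asks how fast adaptive finite elements can approximate the solution, and in particular the control, of
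\begin{equation}\label{cost}
\min_{u\in U_{ad}}J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^{\alpha/2}y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
with the admissible set
\[
U_{ad}=\{v\in L^2(\Omega):u_a\le v\le u_b\}.
\]
Here $\gamma,\beta>0$, $u_a<0<u_b$, and $f,y_d\in L^2(\Omega)$. Because of the $L^1$ term, the optimal control vanishes outside $\Xi:=\{|p|\ge\beta\}$, where $p$ is the adjoint state.

For local operators, sparse control was analyzed in \cite{Sta,WW}. An adaptive method for the spectral fractional Laplacian is given in \cite{Ota}. For the integral operator, \cite{BFOQ} proves a priori bounds for sparse control on quasi-uniform meshes. In the case $\beta=0$, $d=2$, the paper \cite{DGO} obtains the rate $N^{-1/2}\log N$ for piecewise constant controls on graded meshes with $N$ elements.

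The main obstacle is the boundary layer of solutions of \eqref{state}. For the state equation alone, graded and greedy meshes give the energy rate $N^{-t_*}$ up to logarithms \cite{AB,BN}, where
\[
t_*:=\frac1{2(d-1)}.
\]
These results assume that the solution is $C^{\alpha/2}$ up to the boundary. Faustmann, Melenk and Praetorius \cite{FMP} introduced a weighted residual estimator and proved that the adaptive method driven by it is rate optimal with respect to that estimator.

Our starting point is the paper of Wang, Wang and Zhou \cite{WWZ}, who carried the estimator of \cite{FMP} over to \eqref{cost}--\eqref{state}. Their main result is reliability and rate optimality in the sense of \cite{CFPP}, under the condition that the initial mesh is sufficiently fine. The rate is not identified, and the rate guaranteed for the control is that of the estimator. We improve this result in the following ways.

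$\bullet$ \emph{No fineness condition.} Reliability, linear convergence and rate optimality hold for every admissibly labeled initial mesh and every $\gamma>0$ (Theorems \ref{t:rel}, \ref{t:lin} and \ref{t:opt}). Optimality needs a marking parameter $\theta<\theta_*$, which we also assume in the next two items. The threshold $\theta_*$ and the linear convergence factor are independent of $\gamma$, $\beta$ and the data. The multiplicative constants do depend on $\gamma$.

$\bullet$ \emph{An explicit rate.} If $f,y_d\in H^{1-\alpha/2}(\Omega)$, the algorithm of \cite{WWZ} converges like $N^{-t_*}$, with no logarithm and no convexity assumption (Theorem \ref{t:main}(i)). On polygons this proves the rate $N^{-1/2}$ observed numerically in \cite{WWZ}.

$\bullet$ \emph{A doubled rate for the control.} We add a geometric grading step to the loop, which preserves all the preceding results. Suppose that the data are bounded and sufficiently smooth near $\Xi$ (Assumption \ref{a:R}), and that $d\ge3$ or $\alpha>1/4$. If the estimator admits a rate $t\le t_*$, then the control converges with rate $2t$ (Theorem \ref{t:main}(ii)). For smooth data in the plane this gives $N^{-1}$ in place of $N^{-1/2}$. When $d=2$ and $\alpha\le1/4$, we obtain for smooth data every exponent below $3/4+\alpha$. The error is measured in $L^1(\Omega)$ and in $L^2$ near $\Xi$, and in $L^2(\Omega)$ if $\alpha\ge d/2$. If the smoothness holds throughout the interior, a computable truncation of the discrete control has the same rate in $L^2(\Omega)$ also for $\alpha<d/2$.

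$\bullet$ \emph{Sharpness.} For every $d\ge2$ and every $\alpha$ there is a problem covered by these theorems for which no sequence of bisection meshes with convergent discrete solutions does better than $N^{-t_*}$ in energy, or better than $N^{-2t_*}$ for the control in $L^2$ (Theorem \ref{t:sharp}).

The third item is the main contribution. A global duality argument does not give it for $\alpha<1$, because the boundary layer then dominates the $L^2(\Omega)$ error of $p$. Sparsity keeps the control away from this layer. What remains is to bound the error that the nonlocal operator carries from the layer to $\Xi$, and to pass this bound through the nonsmooth coupling.

Our local estimate uses the commutator and superapproximation technique of Faustmann, Karkulik and Melenk \cite{FKM}, which descends from \cite{NS}. Their theorem is stated for quasi-uniform meshes. The local estimates of \cite{BLeN} allow shape regular meshes but contain the global $L^2$ error, which is too large for our purpose. The version proved here has a smaller pollution term and needs no lower bound on the local mesh size.

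For the first item we view the control problem as a perturbation of a linear problem, as in \cite{DXZ,GY}. Compactness was used to dispense with fine initial meshes for linear problems in \cite{BHP}, where the refinement is also enlarged by a geometric rule. General quasi-orthogonality theorems are proved in \cite{Fei,FN}, with constants that involve the stability constants of the problem. We use instead a count of exceptional steps (Lemma \ref{l:count}), which is why $\theta_*$ does not depend on $\gamma$.

Section 2 collects regularity results for the state equation, and Section 3 treats the optimality system. Section 4 contains the discretization and the a posteriori estimates. The adaptive algorithms are analyzed in Section 5, and Section 6 gives the lower bounds.

\section{Preliminaries}

Put $s=\alpha/2$, and let $A=(-\Delta)^s$ be the Fourier multiplier $|\xi|^{2s}$. With the second difference $\Delta_\zeta^2w(x)=w(x+\zeta)-2w(x)+w(x-\zeta)$, the operator and its bilinear form are
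\[
Aw=-\frac{C_{d,s}}2\int_{\R^d}\frac{\Delta^2_\zeta w}{|\zeta|^{d+2s}}\,d\zeta,\qquad
a(v,w)=\frac{C_{d,s}}2\iint_{\R^d\times\R^d}\frac{(v(x)-v(x'))(w(x)-w(x'))}{|x-x'|^{d+2s}}\,dx\,dx'.
\]
We write $H^\tau=H^\tau(\R^d)$. For an open set $D$, the space $H^\tau(D)$ consists of restrictions and carries the quotient norm. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $\|\cdot\|_D$ to $L^2(D)$. Linear operators act on pairs componentwise, and pairs carry the Hilbert product norm.

The space $V=\{v\in H^s:v=0\text{ outside }\Omega\}$ has the norm $\|v\|_a=a(v,v)^{1/2}$. It embeds compactly in $L^2(\Omega)$, with $\|v\|\le C_P\|v\|_a$, and continuously in $L^r(\Omega)$, where $r:=2d/(d-2s)>2$. The solution operator $S:L^2(\Omega)\to V$ is defined by $a(Sg,v)=(g,v)$ for all $v\in V$.

Let $\delta(x)=\dist(x,\partial\Omega)$ and
\[
\Omega_\rho=\{x\in\Omega:\delta(x)>\rho\},\qquad \Sigma_\rho=\{x\in\Omega:\delta(x)<\rho\}.
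\]
Since $\partial\Omega$ is Lipschitz, $|\Sigma_\rho\cap B(x,R)|\lesssim\rho R^{d-1}$ for all $x,\rho,R$. We denote by $\B$ the Besov space $B^{s+1/2}_{2,\infty}(\R^d)$, with norm $\|w\|_{\R^d}+\sup_{\zeta\ne0}|\zeta|^{-s-1/2}\|\Delta_\zeta^2w\|_{\R^d}$. The Riesz kernel $\Gamma(x)=c|x|^{2s-d}$ is the fundamental solution of $A$.

Constants hidden in $\lesssim$ never depend on the current mesh or on the parameters $\rho$, $n$, $\ell$. Unless we say otherwise, they may depend on the initial mesh, on fixed sets and exponents, and on the data of \eqref{cost}--\eqref{state}.

\begin{lemma}\label{l:known}
Let $\tau\ge0$.
\begin{itemize}
\item[(i)] If $\tau>\frac12-s$, then $S:H^\tau(\Omega)\to\B$ is bounded. If $\tau<\frac12-s$, then $S:H^\tau(\Omega)\to H^{\tau+2s}$ is bounded.
\item[(ii)] The kernel of $S$ is positive in $\Omega\times\Omega$ and is bounded by $\Gamma(x-x')$. If $g\in L^\infty(\Omega)$, then $Sg$ is continuous on $\R^d$.
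\item[(iii)] If $v\in H^\tau$ and $\tau<\frac32$, then $\max\{v,0\}\in H^\tau$.
\item[(iv)] If $\tau<\frac12$, then $\|\delta^{-\tau}g\|\lesssim\|g\|_{H^\tau(\Omega)}$. The same holds on a simplex.
\end{itemize}
\end{lemma}

These facts are known. Part (i) follows from the bound $\|Sg\|_\B\lesssim\|g\|_{B^{1/2-s}_{2,1}(\Omega)}$ of \cite[Theorem 2.3]{BLiN}, and from its interpolation with the bound for $S:H^{-s}(\Omega)\to V$. For (ii) see \cite{BB} and \cite[Chapter 2]{FR}. Part (iii) is proved in \cite{BM}, and (iv) is Hardy's inequality \cite[Section 1.4.4]{Gri}.

Interior regularity will come from a truncated fundamental solution, as in the mean value formula of \cite{Sil}.

\begin{lemma}\label{l:par}
For $0<\rho\le1$ there are convolution operators $\cK_\rho$ and $\cR_\rho$ with $\cK_\rho A+\cR_\rho=\mathrm{id}$. The kernel of $\cK_\rho$ is supported in $\{|x|<\rho/2\}$, and
\begin{gather*}
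\|\cK_\rho g\|_{H^{\tau+2s}}\lesssim\|g\|_{H^\tau},\qquad
\|\cR_\rho w\|_{H^{\tau'}}\lesssim\rho^{\tau-\tau'}\|w\|_{H^\tau}\quad(\tau'\ge\tau),\\
\|\cR_\rho w\|_{H^{\tau'}}\lesssim\rho^{s+1/2-\tau'}\|w\|_\B\quad(\tau'>s+\tfrac12).
\end{gather*}
Let $w\in L^2(\R^d)$ satisfy $Aw=g$ in $D'$, and let $\dist(D,\R^d\setminus D')\ge\rho$. Then, for $\tau\ge0$ and $\tau'\le\tau+2s$,
\begin{equation}\label{interior}
\|w\|_{H^{\tau'}(D)}\lesssim\|g\|_{H^\tau(D')}+\|\cR_\rho w\|_{H^{\tau'}},
\end{equation}
with a constant independent of $D$ and $D'$.
\end{lemma}

\begin{proof}
Take $\varphi\in C_c^\infty(\{|x|<1/2\})$ equal to $1$ near $0$, and put $k=\varphi\Gamma\in L^1$. The function $(1-\varphi)\Gamma$ is smooth, and its derivatives of order at least two are integrable. Hence $|\xi|^{-2s}-\hat k(\xi)$ decays faster than any power. With $\langle\xi\rangle=1+|\xi|$ we obtain
\[
|\hat k(\xi)|\lesssim\langle\xi\rangle^{-2s},\qquad \big|1-|\xi|^{2s}\hat k(\xi)\big|\lesssim\langle\xi\rangle^{-M}\quad\text{for every }M.
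\]
Give $\cK_\rho$ the symbol $\rho^{2s}\hat k(\rho\xi)$ and $\cR_\rho$ the symbol $1-|\rho\xi|^{2s}\hat k(\rho\xi)$. The first two bounds follow from $\langle\rho\xi\rangle\ge\rho\langle\xi\rangle$. For the third, the $L^2$ norm of $\hat w$ on $\{2^j\le\langle\xi\rangle<2^{j+1}\}$ is $\lesssim2^{-j(s+1/2)}\|w\|_\B$, and we sum over $j$. Finally, $w=\cK_\rho\tilde g+\cR_\rho w$ in $D$ for every extension $\tilde g$ of $g|_{D'}$, which gives \eqref{interior}.
\end{proof}

The right-hand side of the adjoint equation contains the boundary layer of $y$. We therefore need a data space that allows such layers. Let $Y_0$ and $Y$ be given by
\begin{equation}\label{Y}
\|g\|_{Y_0}=\|g\|_{H^{1/2}(\Omega)}+\sup_{\rho>0}\rho^{1/2}\|g\|_{H^1(\Omega_\rho)},\qquad Y=H^{1-s}(\Omega)+Y_0,
\end{equation}
with the usual norm on the sum. Put $\sigma=1+2s-s^2$, so that $1+s<\sigma<\min\{2,1+2s\}$.

\begin{lemma}\label{l:Y}
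Let $\|g\|_Y\le1$ and $w=Sg$. Then $\|w\|_{Y_0}\lesssim1$, and
\begin{equation}\label{strip}
\|w\|_{\Sigma_\rho}\lesssim\rho^{s+1/2}\quad(\rho>0),\qquad \|g\|_{\Sigma_\rho}\lesssim\rho^{1/2-s}\quad(0<\rho\lesssim1).
\end{equation}
Moreover $w=w_0+w_1$, where
\begin{equation}\label{split}
\|w_0\|_{H^{1+s}}\lesssim1,\qquad \|w_1\|_{H^\sigma(\Omega_\rho)}\lesssim\rho^{s+1/2-\sigma}\quad(\rho>0).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Omega$ is bounded, it suffices to consider small $\rho$. We have $Y\subset H^{\min\{1/2,1-s\}}(\Omega)$, so Lemma \ref{l:known}(i) gives $\|w\|_{H^{1/2}}\lesssim\|w\|_\B\lesssim1$. Apply \eqref{interior} with $D=\Omega_{2\rho}$, $D'=\Omega_\rho$, $\tau=1-s$ and $\tau'=1$. This gives $\|w\|_{Y_0}\lesssim1$.

Cover $\partial\Omega$ by finitely many Lipschitz charts. Each chart has a vector $\zeta$ with $|\zeta|\lesssim\rho$ such that $x+\zeta$ and $x+2\zeta$ lie outside $\Omega$ for all $x\in\Sigma_\rho$ in that chart. For these points $w(x)=\Delta^2_\zeta w(x+\zeta)$, which proves the first bound in \eqref{strip}. The second is trivial for $s\ge\frac12$ and follows from Lemma \ref{l:known}(iv) otherwise.

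Write $g=g_0+g_1$ according to \eqref{Y} and extend $g_0$ to an element of $H^{1-s}$. Put $w_0=\cK_1g_0$ and $w_1=w-w_0$. Then $\|w_0\|_{H^{1+s}}+\|w_1\|_\B\lesssim1$, and $Aw_1=g_1+\cR_1g_0$ in $\Omega$. By \eqref{interior} with $\tau=1$ and $\tau'=\sigma$,
\[
\|w_1\|_{H^\sigma(\Omega_{2\rho})}\lesssim\rho^{-1/2}+\rho^{s+1/2-\sigma}\lesssim\rho^{s+1/2-\sigma}.\qedhere
\]
\end{proof}

\section{Optimal control problem}

We treat the continuous and discrete problems together. For a closed subspace $W\subset V$, define $S_Wg\in W$ by $a(S_Wg,v)=(g,v)$ for all $v\in W$. This operator is self-adjoint on $L^2(\Omega)$, and $\|S_Wg\|_a\le C_P\|g\|$.

The strictly convex problem of minimizing $J(S_W(f+u),u)$ over $U_{ad}$ has a unique solution $u_W$. By the standard optimality conditions \cite{Sta,WWZ}, it is characterized, together with the state and adjoint state $z_W=(y_W,p_W)$, by
\begin{equation}\label{kkt}
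z_W=S_WG_W,\qquad G_W:=(f+u_W,\ y_W-y_d),\qquad u_W=\Phi(p_W).
\end{equation}
Here
\[
\Phi(t)=\Pi_{[u_a,u_b]}\Big(-\frac1\gamma\big(t+\beta\,\Pi_{[-1,1]}(-t/\beta)\big)\Big),
\]
and $\Pi_I$ is the projection onto the interval $I$. The associated subgradient of the $L^1$ norm is $\lambda_W=\Pi_{[-1,1]}(-p_W/\beta)$. For $W=V$ we drop the subscript.

The function $\Phi$ is bounded and piecewise linear, and it vanishes on $[-\beta,\beta]$. Its slopes are $0$ and $-1/\gamma$, so
\begin{equation}\label{mono}
\gamma|\Phi(t)-\Phi(t')|^2\le-(\Phi(t)-\Phi(t'))(t-t').
\end{equation}
The next lemma is a form of the monotonicity argument in \cite{Hin,KRS}.

\begin{lemma}\label{l:stab}
Let $\Lambda=\max\{1,1/\gamma\}$. For all closed subspaces $W,W'\subset V$,
\[
\|G_W-G_{W'}\|\le\Lambda\|(S_W-S_{W'})G_W\|.
\]
\end{lemma}

\begin{proof}
Let $(r_y,r_p)=(S_W-S_{W'})G_W$. Put $e_u=u_W-u_{W'}$, and define $e_y$ and $e_p$ likewise. Then $e_y=S_{W'}e_u+r_y$ and $e_p=S_{W'}e_y+r_p$. By \eqref{mono},
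\[
\gamma\|e_u\|^2\le-(e_u,e_p)=-\|e_y\|^2+(r_y,e_y)-(e_u,r_p).
\]
Since $G_W-G_{W'}=(e_u,e_y)$, the Cauchy--Schwarz inequality gives the claim.
\end{proof}

If $f$ and $y_d$ are bounded, then $y$ and $p$ are continuous on $\R^d$ by Lemma \ref{l:known}(ii). The set $\Xi=\{|p|\ge\beta\}$ is then a compact subset of $\Omega$, and it contains $\supp u$. The following assumption is used only for the improved estimate of the control.

\begin{assumption}\label{a:R}
The number $m$ satisfies $1\le m\le\frac d{d-1}$ and $m<\frac32+2\alpha$. The data $f,y_d$ belong to $L^\infty(\Omega)$. There is an open set $U$ with $\Xi\subset U\subset\Omega$ such that $f\in H^{m-2\alpha}_{\rm loc}(U)$ and $y_d\in H^{m-\alpha}_{\rm loc}(U)$.
\end{assumption}

A condition with a nonpositive exponent is void. The value $m=d/(d-1)$ is allowed exactly when $d\ge3$ or $\alpha>1/4$. Data in $L^\infty(\Omega)\cap H^2_{\rm loc}(\Omega)$ satisfy the assumption with $U=\Omega$ for every allowed $m$.

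\begin{lemma}\label{l:reg}
\begin{itemize}
\item[(i)] If $f,y_d\in Y$, then $G\in Y\times Y$.
\item[(ii)] Under Assumption \ref{a:R}, $p\in H^m_{\rm loc}(U)$ and $y\in H^{m_y}_{\rm loc}(U)$, where $m_y=\max\{m-2s,2s\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\Phi$ is Lipschitz and $\Phi(0)=0$, we have $\|\Phi(v)\|_{H^\tau(D)}\lesssim\|v\|_{H^\tau(D)}$ for $0\le\tau\le1$, uniformly in $D$.

We first show that $y,p\in H^{1/2}$. This is clear for $s\ge\frac12$. For $s<\frac12$ the data lie in $H^{1/2}(\Omega)$, so $z\in H^\tau$ with $\tau\le\frac12$ implies $G\in H^\tau(\Omega)$. Finitely many applications of Lemma \ref{l:known}(i) lead first to some $\tau>\frac12-s$, and then to $y,p\in\B\subset H^{1/2}$.

Now suppose that $\|z\|_{H^\tau(\Omega_\rho)}\lesssim\rho^{-1/2}$ for all $\rho$ and some $\tau\in[0,1-s]$. This holds for $\tau=0$. Then $G$ satisfies the same bound, and \eqref{interior} gives the bound for $z$ with $\min\{1,\tau+2s\}$ in place of $\tau$. After finitely many steps we find $y,p\in Y_0$. Hence also $u=\Phi(p)\in Y_0$.

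(ii) Put $\tau_1=\max\{0,m-4s\}<\frac32$, and suppose that $p\in H^\tau_{\rm loc}(U)$ with $\tau\ge0$. The function $\Phi$ is a linear combination of four functions $t\mapsto\max\{\pm t-c,0\}$. Apply Lemma \ref{l:known}(iii) to $\chi\cdot(\pm p-c)$ with $\chi\in C_c^\infty(U)$. This gives $f+u\in H^{\min\{\tau,\tau_1\}}_{\rm loc}(U)$. Two applications of \eqref{interior} then yield
\[
y\in H_{\rm loc}^{\min\{\tau,\tau_1\}+2s}(U),\qquad p\in H_{\rm loc}^{\min\{\tau+4s,m\}}(U).
\]
We iterate from $\tau=0$ and note that $\tau_1+2s=m_y$.
\end{proof}

\section{Finite element approximation and a posteriori error estimates}

Let $\T_0$ be a conforming simplicial mesh of $\Omega$ whose labeling satisfies the matching condition of \cite{Ste08}. Its mesh size is arbitrary. By a \emph{mesh} we mean a conforming refinement of $\T_0$ by newest vertex bisection. We use the following facts from \cite{Ste08,CKNS}.
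\begin{itemize}
\item Meshes are uniformly shape regular, and uniform refinements of $\T_0$ are conforming.
\item Two meshes $\T,\T'$ have a common refinement with at most $\#\T+\#\T'-\#\T_0$ elements.
\item Bisecting marked elements and restoring conformity produces the coarsest refinement in which those elements are bisected. After any finite sequence of such steps starting from $\T_0$, the number of added elements is at most a constant times the total number of marked elements. This is the \emph{closure estimate}.
\end{itemize}

For $K\in\T$ put $h|_K=h_K=|K|^{1/d}$. Let $K^1$ be the union of the elements touching $K$, and $K^2$ the union of those touching $K^1$. By shape regularity and the Lipschitz property of $\Omega$, there is $c_0>0$ such that
\begin{equation}\label{ball}
B(x,c_0h_K)\cap\Omega\subset K^1\qquad\text{for all }x\in K.
\end{equation}

Let $V_\T\subset V$ be the space of continuous piecewise affine functions that vanish on $\partial\Omega$. The discrete problem is \eqref{kkt} with $W=V_\T$, which is the variational discretization \cite{Hin} used in \cite{WWZ}. We write $S_\T,z_\T,u_\T,\lambda_\T,G_\T$ for the discrete objects. We denote by $P$ the $a$-orthogonal projection onto $V_\T$ and put $Q=\mathrm{id}-P$. Thus $S_\T=PS$.

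With $\omega(x)=\dist(x,\partial K)$ for $x\in K$, define
\[
\varpi_\T=\begin{cases}h^s,&s\le\frac12,\\ h^{1/2}\omega^{s-1/2},&s>\frac12,\end{cases}
\qquad
\eta_\T(g;\U)^2=\sum_{K\in\U}\|\varpi_\T(g-AS_\T g)\|_K^2\quad(\U\subset\T).
\]
The estimator of \cite{WWZ} is $\E_\T(\U)=\eta_\T(G_\T;\U)$, that is,
\[
\E_\T(\U)^2=\sum_{K\in\U}\Big(\|\varpi_\T(f+u_\T-Ay_\T)\|_K^2+\|\varpi_\T(y_\T-y_d-Ap_\T)\|_K^2\Big).
\]
We omit $\U$ when $\U=\T$. Note that $\varpi_\T\lesssim h^s$. If $\T'$ refines $\T$, then $\varpi_{\T'}=\varpi_\T$ on the elements of $\T\cap\T'$. Elsewhere $\varpi_{\T'}\le q_0\varpi_\T$, with $q_0=2^{-\min\{s,1/2\}/d}$.

\begin{lemma}[{\cite[Sections 2 and 3]{FMP}}]\label{l:fmp}
There are constants $\Ci,\Cr$, depending only on $\T_0$ and $s$, with the following properties. For $v\in V_\T$ we have $\|\varpi_\T Av\|\le\Ci\|v\|_a$, and $a(v,w)=(Av,w)$ for all $w\in V$. For $g\in L^2(\Omega)$ and every refinement $\T'$ of $\T$,
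\[
\|(S-S_\T)g\|_a\le\Cr\,\eta_\T(g),\qquad \|(S_{\T'}-S_\T)g\|_a\le\Cr\,\eta_\T(g;\T\setminus\T').
\]
The Scott--Zhang projection $I:L^2(\Omega)\to V_\T$ satisfies $\|Iw\|_K\lesssim\|w\|_{K^1}$, and $\|Iw\|_a\lesssim\|w\|_a$ for $w\in V$. It reproduces affine functions on elements that do not touch $\partial\Omega$.
\end{lemma}

Each $\eta_\T(\cdot\,;\U)$ is a seminorm. By Lemma \ref{l:fmp} there is $C_0=C_0(\T_0,s)$ such that
\begin{equation}\label{eta}
\eta_\T(g)\le C_0\|g\|,\qquad \eta_{\T'}(g)\le(1+\Ci\Cr)\,\eta_\T(g)\quad\text{if $\T'$ refines $\T$}.
\end{equation}
In particular $\E_\T\lesssim1$ on all meshes, because $u_\T\in U_{ad}$.

\subsection{Reliability on arbitrary meshes}

\begin{theorem}[Reliability]\label{t:rel}
On every mesh,
\begin{gather*}
\|z-z_\T\|_a\le(1+\Lambda C_P^2)\min\{\Cr\E_\T,\ \|Qz\|_a\},\\
\|u-u_\T\|\le\Lambda C_P\Cr\E_\T,\qquad \|\lambda-\lambda_\T\|\le\beta^{-1}\|p-p_\T\|.
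\end{gather*}
Moreover, with $C_1=1+C_0\Lambda C_P\Cr$,
\begin{equation}\label{equiv}
C_1^{-1}\E_\T\le\eta_\T(G)\le C_1\E_\T.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:stab} to $V_\T$ and $V$ in both orders. This gives
\[
\|G-G_\T\|\le\Lambda C_P\min\{\|QSG_\T\|_a,\|Qz\|_a\}\le\Lambda C_P\Cr\min\{\E_\T,\eta_\T(G)\}.
\]
The bound for $u$ follows, and so does \eqref{equiv} in view of \eqref{eta}. For $z$ we use
\[
z-z_\T=QSG_\T+S(G-G_\T)=Qz+S_\T(G-G_\T).
\]
The bound for $\lambda$ follows from its projection formula.
\end{proof}

\subsection{The estimator on graded meshes}

For a real number $n\ge1$ put
\[
\hl=n^{-1/(d-1)},\qquad \hu=n^{-1/d},\qquad \eps=\hl^{1/2}=n^{-t_*},\qquad \mu=\frac12+\frac{s(1-s)}4.
\]
Then $\hl\le\hu\le\eps\le1$. Let $\delta_K=\dist(K,\partial\Omega)$. We call a mesh \emph{$n$-graded} if all its elements satisfy
\begin{equation}\label{graded}
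h_K\le\min\big\{\hu,\ \hl^{1-\mu}(\hl+\delta_K)^\mu\big\}.
\end{equation}
This is only an upper bound, and every refinement of an $n$-graded mesh is again $n$-graded.

The routine $\mathbf{GRADE}(\T,n)$ bisects the elements that violate \eqref{graded}, restores conformity, and repeats until no such element is left. Every $n$-graded refinement of $\T$ refines all the intermediate meshes. Hence the routine terminates and returns the coarsest $n$-graded refinement of $\T$.

\begin{theorem}\label{t:graded}
On every $n$-graded mesh, $\eta_\T(g)\lesssim\eps\|g\|_Y$ for all $g\in Y$.
\end{theorem}

\begin{proof}
Let $\|g\|_Y=1$ and $w=Sg$. The proof has five steps.

\step1
By \eqref{eta} we may assume that $\T=\mathbf{GRADE}(\T_0,n)$. The first uniform refinement of $\T_0$ with $h\le\hl$ is $n$-graded, so it refines $\T$. Thus $h_K\gtrsim\hl$ for all $K\in\T$.

Call $K$ \emph{inner} if $\delta_K\ge L\hl$, and \emph{outer} otherwise. By \eqref{graded} and $\mu<1$, we can fix $L\ge1$ so large that $K^2\subset\Omega_{\delta_K/2}$ for inner elements. Outer elements satisfy $h_K\simeq\hl$ and $K^2\cap\Omega\subset\Sigma:=\Sigma_{C\hl}$.

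\step2
On $K$ split $A=\An+\Af$, where
\[
\Af v(x)=C_{d,s}\int_{|\zeta|>c_0h_K}\frac{v(x)-v(x+\zeta)}{|\zeta|^{d+2s}}\,d\zeta.
\]
Put $e=w-Iw$. The Cauchy--Schwarz inequality in $\zeta$ gives
\begin{equation}\label{far}
\sum_Kh_K^{2s}\|\Af e\|_K^2\lesssim\|e\|_a^2.
\end{equation}

For inner $K$ let $\pi_K$ be the best affine approximation of $w$ in $L^2(K^2)$. For outer $K$ let $\pi_K=0$. In both cases an inverse estimate and the properties of $I$ give
\[
b_K:=\|\nabla(Iw-\pi_K)\|_{L^\infty(K^1)}\lesssim h_K^{-1-d/2}\|w-\pi_K\|_{K^2}.
\]
Let $x\in K$. The difference $\Delta^2_\zeta Iw(x)$ vanishes for $|\zeta|<\omega(x)$. By \eqref{ball}, its modulus is at most $2b_K|\zeta|$ for $|\zeta|<c_0h_K$. Hence
\[
|\An Iw(x)|\lesssim b_K\int_{\{\omega(x)<t<c_0h_K\}}t^{-2s}\,dt,\qquad
\|\varpi_\T\An Iw\|_K\lesssim h_K^{1-s+d/2}\,b_K.
\]
The second bound uses the integrability of $\omega^{1-2s}$ if $s>\frac12$, and of $\log^2(\omega/h_K)$ if $s=\frac12$. We conclude that
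\begin{equation}\label{XK}
h_K^{-s}\|e\|_K+\|\varpi_\T\An e\|_K\lesssim X_K(w):=h_K^{-s}\|w-\pi_K\|_{K^2}+h_K^s\|\An w\|_K.
\end{equation}

\step3
We sum $X_K(w)^2$ over the inner elements, on which $X_K$ is a seminorm. Let $\tau\in\{1+s,\sigma\}$, so that $\max\{1,2s\}<\tau<2$. For $v\in H^\tau$, the Bramble--Hilbert lemma \cite{DS} and the Cauchy--Schwarz inequality give
\[
X_K(v)^2\lesssim h_K^{2(\tau-s)}\Big(|\nabla v|^2_{H^{\tau-1}(K^2)}+\int_{\R^d}\frac{\|\Delta^2_\zeta v\|_K^2}{|\zeta|^{d+2\tau}}\,d\zeta\Big),
\]
where $|\cdot|$ denotes the Slobodeckij seminorm. The brackets sum to at most $C\|v\|_{H^\tau}^2$. Also, $X_K(v)$ depends only on $v|_{K^2}$.

Use the splitting \eqref{split}. The part $w_0$ contributes at most $C\hu^2\le C\hl$. For $w_1$, consider the inner elements with $2^j\hl\le\delta_K<2^{j+1}\hl$, where $j\ge0$. They satisfy $h_K\lesssim2^{j\mu}\hl$ and $K^2\subset\Omega_{2^{j-1}\hl}$. Their contribution is therefore
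\[
\lesssim(2^{j\mu}\hl)^{2(\sigma-s)}(2^j\hl)^{1-2(\sigma-s)}=\hl\,2^{j(1-2(1-\mu)(\sigma-s))}.
\]
With $\nu=s(1-s)$ we have $2(1-\mu)(\sigma-s)=(1-\nu/2)(1+\nu)>1$. So the sum over $j$ is $\lesssim\hl$.

\step4
On outer elements we use the equation, in the form $\An w=g-\Af w$. By \eqref{strip},
\[
\hl^{-s}\|w\|_\Sigma+\hl^s\|g\|_\Sigma\lesssim\eps.
\]
With $R_j=2^j\hl$ we have, for $x$ in an outer element $K$,
\[
|\Af w(x)|\lesssim\hl^{-2s}|w(x)|+\sum_{j\ge0}R_j^{-2s}M_j(x),\qquad M_j(x)^2=R_j^{-d}\int_{B(x,R_j)}|w|^2.
\]
Fubini's theorem, the bound $|\Sigma\cap B(x',R_j)|\lesssim\hl R_j^{d-1}$ and \eqref{strip} give
\[
\|M_j\|_\Sigma^2\lesssim\hl R_j^{-1}\|w\|^2_{\Sigma_{CR_j}}\lesssim\hl R_j^{2s}.
\]
Thus the $L^2$ norm of $\Af w$ over the outer elements is $\lesssim\hl^{1/2-s}$. Together with Step 3 this proves $\sum_KX_K(w)^2\lesssim\eps^2$.

\step5
By \eqref{far} and \eqref{XK}, we now have $\|h^{-s}e\|\lesssim\eps$ and $\|\varpi_\T Ae\|\lesssim\eps+\|e\|_a$. For every $\kappa>0$,
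\[
\|\varpi_\T^{-1}e\|\le\kappa\|e\|_a+C_\kappa\|h^{-s}e\|.
\]
This is trivial for $s\le\frac12$. For $s>\frac12$, apply Lemma \ref{l:known}(iv) with $\tau=s-\frac12$ on the reference simplex, interpolate $H^\tau$ between $L^2$ and $H^s$, scale, and sum over the elements. Consequently
\[
\|e\|_a^2=(Ae,e)\le C(\eps+\|e\|_a)(\kappa\|e\|_a+C_\kappa'\eps).
\]
For small $\kappa$ this gives $\|e\|_a\lesssim\eps$. Finally $g-AS_\T g=Ae-APe$ in $\Omega$, so $\eta_\T(g)\le\|\varpi_\T Ae\|+\Ci\|e\|_a\lesssim\eps$.
\end{proof}

\subsection{A quadratic a posteriori estimate for the control}

By Lemma \ref{l:fmp} and Theorem \ref{t:graded}, every $n$-graded mesh satisfies
\begin{equation}\label{neg}
|(Qw,g)|=|a(Qw,QSg)|\lesssim\eps\|Qw\|_a\|g\|_Y\qquad(w\in V,\ g\in Y).
\end{equation}
In particular $\|Qw\|_{H^{s-1}}\lesssim\eps\|Qw\|_a$. This controls the pollution in the following local estimate.

\begin{lemma}\label{l:local}
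Let $D\Subset D'\Subset\Omega$ be open, $s\le\tau\le2$, $j\in\{1,2\}$, and $\kappa_j=\min\{2js,2\}-s$. There is $n_*$ such that on every $n$-graded mesh with $n\ge n_*$,
\begin{align}
\|S^{j-1}Qw\|_D&\lesssim\hu^{\kappa_j+\tau-s}\|w\|_{H^\tau(D')}+\eps\|Qw\|_a&&(w\in V,\ w|_{D'}\in H^\tau(D')),\label{loc1}\\
\|S^{j-1}QSg\|_D&\lesssim\hu^{2s}\|g\|_{D'}+\eps\|g\|&&(g\in L^2(\Omega)).\label{loc2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\rho\in(0,1]$ and $\chi,\chi'\in C_c^\infty(D')$ such that $\chi=1$ on the $\rho$-neighborhood of $D$, $\chi'=1$ on the $\rho$-neighborhood of $\supp\chi$, and $\dist(\supp\chi',\partial D')>\rho$. Choose $n_*$ so that all patches $K^1$ have diameter less than $\rho$. We write $\cK=\cK_\rho$ and $\cR=\cR_\rho$.

\step1
We begin with two approximation estimates. For $\psi\in H_0^1(\Omega)$ one has the localization bound (compare \cite{Fae})
\begin{equation}\label{faer}
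\|\psi\|_a\lesssim\|h^{-s}\psi\|+\|h^{1-s}\nabla\psi\|.
\end{equation}
Indeed, set $h=0$ outside $\Omega$. In the integral defining $a(\psi,\psi)$, the pairs with $|x-x'|\ge c_0\max\{h(x),h(x')\}$ give the first term. For the other pairs use symmetry and the bound $\|\psi(\cdot+\zeta)-\psi\|_K\le|\zeta|\|\nabla\psi\|_{K^1}$, which holds for $|\zeta|<c_0h_K$ by \eqref{ball}.

For $v\in H^2$, apply \eqref{faer} to $\chi v-I(\chi v)$ and use the Bramble--Hilbert lemma. The same argument works for $\chi'$. Interpolation with the trivial case $\tau=s$ gives
\begin{equation}\label{app}
\|Q(\chi v)\|_a+\|Q(\chi'v)\|_a\lesssim\hu^{\tau-s}\|v\|_{H^\tau}\qquad(s\le\tau\le2).
\end{equation}
For $v\in V_\T$, the nodal interpolation error $\psi$ of $\chi v$ satisfies $\|\psi\|_K+h_K\|\nabla\psi\|_K\lesssim h_K^2(\|v\|_K+\|\nabla v\|_K)$. By \eqref{faer} and the inverse estimate $h_K^{1-s}\|\nabla v\|_K\lesssim|v|_{H^s(K)}$,
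\begin{equation}\label{super}
\|Q(\chi v)\|_a\lesssim\hu\|v\|_a\qquad(v\in V_\T).
\end{equation}

\step2
Next we commute $\chi$ with the form $a$. For all $\xi,\xi'\in\R^d$,
\[
\big||\xi|^{2s}-|\xi'|^{2s}\big|\lesssim\langle\xi-\xi'\rangle^2\langle\xi'\rangle^{s-1}\langle\xi\rangle^s.
\]
If $|\xi'|\ge2\langle\xi-\xi'\rangle$, this follows from the mean value theorem. Otherwise it follows from $\langle\xi\rangle+\langle\xi'\rangle\lesssim\langle\xi-\xi'\rangle$. Since $\hat\chi$ decays rapidly, Plancherel's theorem and Young's inequality give $|a(\chi v,\psi)-a(v,\chi\psi)|\lesssim\|v\|_{H^{s-1}}\|\psi\|_{H^s}$. By \eqref{neg},
\begin{equation}\label{comm}
|a(\chi Qw,\psi)-a(Qw,\chi\psi)|\lesssim\eps\|Qw\|_a\|\psi\|_a\qquad(w,\psi\in V).
\end{equation}

\step3
Let $\psi\in V$ satisfy $\chi\psi=\psi$. By \eqref{comm}, the number $a(Qw,\psi)$ differs by at most $C\eps\|Qw\|_a\|\psi\|_a$ from
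\[
a(\chi Qw,\psi)=a(\chi Qw,P\psi)+a(Q(\chi Qw),Q\psi).
\]
The first term on the right is $\lesssim\eps\|Qw\|_a\|\psi\|_a$ in modulus. This follows from \eqref{comm}, the identity $a(Qw,\chi P\psi)=a(Qw,Q(\chi P\psi))$, and \eqref{super}.

For the second term, recall that $I$ is a local projection. Therefore
\[
\chi Qw=\chi(w-Iw)+\chi IQw=\chi(\mathrm{id}-I)Q(\chi'w)+\chi IQw.
\]
By the stability of $I$ and \eqref{super}, $\|Q(\chi Qw)\|_a\lesssim\|Q(\chi'w)\|_a+\hu\|Qw\|_a$. Altogether,
\begin{equation}\label{product}
|a(Qw,\psi)|\lesssim\|Q(\chi'w)\|_a\|Q\psi\|_a+\eps\|Qw\|_a\|\psi\|_a.
\end{equation}

\step4
Let $\phi$ vanish outside $D$, with $\|\phi\|=1$, and put $\psi=\cK^j\phi$. Then $\psi\in V$, $\chi\psi=\psi$ and $\|\psi\|_{H^{2js}}\lesssim1$. So $\|Q\psi\|_a\lesssim\hu^{\kappa_j}$ by \eqref{app}.

Since $\cK\phi\in V$ and $A\cK\phi=\phi-\cR\phi$, we have $S\phi=\cK\phi+S\cR\phi$. The same identity holds with $\cK\phi$ in place of $\phi$. Hence
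\[
S^j\phi=\psi+Sg_j,\qquad g_1=\cR\phi,\qquad g_2=\cR\cK\phi+S\cR\phi.
\]
Lemmas \ref{l:par} and \ref{l:Y} give $\|g_j\|_Y\lesssim1$. Moreover
\[
(S^{j-1}Qw,\phi)=a(Qw,S^j\phi)=a(Qw,\psi)+(Qw,g_j).
\]
Using \eqref{product} and \eqref{neg}, and taking the supremum over $\phi$, we obtain
\[
\|S^{j-1}Qw\|_D\lesssim\hu^{\kappa_j}\|Q(\chi'w)\|_a+\eps\|Qw\|_a.
\]
With \eqref{app} this proves \eqref{loc1}. For $w=Sg$ we have $\chi'w=\chi'\cK(1_{D'}g)+\chi'\cR w$. Thus \eqref{app} gives $\|Q(\chi'w)\|_a\lesssim\hu^s\|g\|_{D'}+\hu^{2-s}\|g\|$. Since $\kappa_j\ge s$ and $\hu\le\eps$, this proves \eqref{loc2}.
\end{proof}

\begin{theorem}[Control error]\label{t:control}
Let Assumption \ref{a:R} hold, and let $D$ be open with $\Xi\subset D\Subset U$. For every $n\ge1$ and every $n$-graded mesh,
\begin{equation}\label{quad}
\|u-u_\T\|_D+\|u-u_\T\|_{L^1(\Omega)}+\|p-p_\T\|_D\lesssim\E_\T^2+n^{-m/d}.
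\end{equation}
If $\alpha\ge d/2$, the same bound holds for $\|u-u_\T\|_{L^2(\Omega)}$. On every mesh, the set $Z=\{x\in\Omega\setminus D:u_\T(x)\ne0\}$ satisfies
\begin{equation}\label{Z}
|Z|\lesssim\|p-p_\T\|_a^r\lesssim\E_\T^r,\qquad r=\frac{2d}{d-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Put $e_u=u_\T-u$, $e_y=y_\T-y$, $e_p=p_\T-p$ and $\E=\E_\T$. By Theorem \ref{t:rel},
\[
\|e_u\|+\|e_y\|_a+\|e_p\|_a+\|Qz\|_a\lesssim\E\lesssim1.
\]
So \eqref{quad} is trivial for bounded $n$, and we may assume that $n$ is large. Put $T=\E^2+\hu^m$. Since $m\le d/(d-1)$, we have $\eps^2\le\hu^m$, and hence $\eps\E\le T$. We shall often use the pointwise bound $|e_u|\le|e_p|/\gamma$. Choose open sets $D\Subset D'\Subset D''\Subset U$.

\step1
We first treat the part of $e_u$ outside $D$. By continuity of $p$ there is $c>0$ with $|p|\le\beta-c$ on $\Omega\setminus D$. Thus $u=0$ there, and $Z\subset\{|e_p|>c\}$. Chebyshev's inequality and the embedding $V\subset L^r$ give \eqref{Z}.

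The function $v=1_{\Omega\setminus D}e_u$ is bounded and vanishes outside $Z$. Hence $\|v\|_{L^1}\lesssim\E^2$ and $\|v\|\lesssim\E^{r/2}$. If $\alpha\ge d/2$, then $r/2\ge2$. It therefore remains to prove that $\|e_p\|_D\lesssim T$.

By Lemma \ref{l:known}(ii), the kernels of $S$ and $S^2$ are bounded on sets at positive distance from the diagonal. Also, $S$ maps $L^{r'}(\Omega)$ boundedly to $V$, where $1/r'=1/2+s/d$. Splitting $v$ into its parts outside and inside $D'$, we obtain
\begin{equation}\label{out}
\|S^2v\|_D\lesssim\|v\|_{L^1}+|Z|^{s/d}\|v\|_{D'}\lesssim\E^2+\E^{2s/d}\|e_p\|_{D'}.
\end{equation}
In the same way, $\|Se_u\|_{D'}\lesssim\|e_u\|_{D''}+\|v\|_{L^1}\lesssim\|e_p\|_{D''}+\E^2$.

\step2
From $y_\T=P(y+Se_u)$ and $p_\T=P(p+Se_y)$ we get
\[
e_y=Se_u-Qy-QSe_u,\qquad e_p=Se_y-Qp-QSe_y.
\]
Apply Lemma \ref{l:local} with $j=1$ to the pair $D',D''$, and use Lemma \ref{l:reg}(ii). The first identity gives
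\begin{equation}\label{ey}
\|e_y\|_{D'}\lesssim\|e_p\|_{D''}+\hu^{m_y}+T.
\end{equation}
Inserting the first identity into the second yields
\begin{equation}\label{ep}
e_p=S^2(1_De_u)+R,\qquad R=S^2v-SQy-Qp-SQSe_u-QSe_y.
\end{equation}

\step3
We estimate $R$ on $D$. We have $\kappa_2+m_y-s\ge m$. For $s\le\frac12$ this follows from $m_y\ge m-2s$, and for $s>\frac12$ from $m_y\ge2s$ and $m\le2$. So \eqref{loc1} gives $\|SQy\|_D+\|Qp\|_D\lesssim T$. By \eqref{loc2}, \eqref{ey} and $m_y+2s\ge m$,
\[
\|SQSe_u\|_D+\|QSe_y\|_D\lesssim\hu^{2s}(\|e_u\|_{D'}+\|e_y\|_{D'})+\eps\E\lesssim T+\hu^{2s}\|e_p\|_{D''}.
\]
Together with \eqref{out}, this shows that
\[
\|R\|_D\lesssim T+\vartheta\|e_p\|_{D''},\qquad\vartheta:=\hu^{2s}+\E^{2s/d}\lesssim1.
\]

\step4
By \eqref{mono} and \eqref{ep},
\[
\gamma\|e_u\|_D^2\le-(1_De_u,e_p)=-\|S(1_De_u)\|^2-(1_De_u,R)\le\|e_u\|_D\|R\|_D.
\]
Thus $\|e_u\|_D\le\|R\|_D/\gamma$. Using \eqref{ep} once more, we arrive at
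\begin{equation}\label{rec}
\|e_p\|_D\lesssim T+\vartheta\|e_p\|_{D''}.
\end{equation}

\step5
Estimate \eqref{rec} holds for every pair of open sets with $\Xi\subset D\Subset D''\Subset U$. Fix an integer $k\ge d/(2s)$, and apply it along a chain $D=D_0\Subset D_1\Subset\dots\Subset D_k\Subset U$. Since $\vartheta^k\lesssim\hu^d+\E\le\eps+\E$, we obtain
\[
\|e_p\|_D\lesssim T+\vartheta^k\|e_p\|\lesssim T+(\eps+\E)\E\lesssim T.\qedhere
\]
\end{proof}

\section{AFEMs and convergence analysis}

\subsection{AFEMs}

Fix $0<\theta\le1$. We abbreviate the subscript $\T_\ell$ by $\ell$, and put $N_\ell=\#\T_\ell$ and $n_0=N_0$. For $\ell=0,1,2,\dots$ the following steps are carried out.

\begin{itemize}
\item[$\star$] \textbf{SOLVE.} Compute the solution of \eqref{kkt} on $\T_\ell$.
\item[$\star$] \textbf{ESTIMATE.} Compute the indicators $\E_\ell(\{K\})$ for $K\in\T_\ell$. Stop if $\E_\ell=0$.
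\item[$\star$] \textbf{MARK.} Choose $\M_\ell\subset\T_\ell$ of minimal cardinality with $\E_\ell(\M_\ell)^2\ge\theta\E_\ell^2$. Put $n_{\ell+1}=n_\ell+\#\M_\ell$.
\item[$\star$] \textbf{REFINE.} Bisect the elements of $\M_\ell$ and restore conformity. Call the result $\T_{\ell+1}$.
\item[$\star$] \textbf{GRADE} (Algorithm 2 only). Replace $\T_{\ell+1}$ by $\mathbf{GRADE}(\T_{\ell+1},n_{\ell+1})$.
\end{itemize}

\emph{Algorithm 1} consists of the first four steps and is the method of \cite{WWZ}. \emph{Algorithm 2} includes the fifth, which needs no further solve and no knowledge of $\Xi$. Discrete solutions and indicators are assumed to be computed exactly. If the loop stops, it has found the exact solution, and we extend all sequences by repeating their last terms.

Grading does not change the order of the number of elements.

\begin{lemma}\label{l:card}
For both algorithms, $n_\ell\le N_\ell\le Cn_\ell$ and $N_{\ell+1}\le CN_\ell$. Also $\#\mathbf{GRADE}(\T_0,n)\le Cn$ for all $n\ge1$. Here $C=C(\T_0,s)$.
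\end{lemma}

\begin{proof}
We count all simplices obtainable from $\T_0$ by bisection that violate \eqref{graded}. Those of generation $k$ have disjoint interiors and size $h_K\simeq2^{-k/d}$. So at most $C\hu^{-d}=Cn$ simplices have $h_K>\hu$.

A simplex that violates the other bound has $h_K>\hl$ and $\delta_K\le\hl(h_K/\hl)^{1/\mu}$. It lies in a boundary strip of width $C\hl(h_K/\hl)^{1/\mu}$. The number of such simplices in generation $k$ is therefore $\lesssim\hl^{1-d}(2^{-k/d}/\hl)^{1/\mu-d}$. Since $1/\mu<d$, the sum over all $k$ with $2^{-k/d}\gtrsim\hl$ is $\lesssim\hl^{1-d}=n$.

The right-hand side of \eqref{graded} decreases with $n$. Hence every simplex marked by $\mathbf{GRADE}$ on the way to $\T_\ell$ violates \eqref{graded} for $n=n_\ell$, and it is marked only once. The closure estimate gives $N_\ell\le Cn_\ell$, and likewise the last claim. The remaining bounds follow from $N_{\ell+1}\ge N_\ell+\#\M_\ell$ and $n_{\ell+1}\le2N_\ell$.
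\end{proof}

\subsection{Convergence analysis}

Define
\[
\Theta_\ell=\sup\{\|v\|:v\in V_{\ell+1},\ \|v\|_a\le1,\ a(v,w)=0\text{ for all }w\in V_\ell\}\le C_P.
\]
A fine initial mesh would make every $\Theta_\ell$ small. Without that assumption, the number of exceptions is still bounded, independently of the sequence of meshes.

\begin{lemma}\label{l:count}
For every $\kappa>0$ there is $M(\kappa)$, depending only on $\kappa$, $\Omega$ and $s$, such that $\Theta_\ell>\kappa$ for at most $M(\kappa)$ indices $\ell$.
\end{lemma}

\begin{proof}
The embedding $V\subset L^2(\Omega)$ is compact. So there is an $a$-orthogonal projection $\Pi$ of finite rank $k$ with $\|v-\Pi v\|\le\frac\kappa2\|v\|_a$ for all $v\in V$.

For each $\ell$ with $\Theta_\ell>\kappa$, choose $v_\ell\in V_{\ell+1}$, $a$-orthogonal to $V_\ell$, with $\|v_\ell\|_a=1$ and $\|v_\ell\|>\kappa$. Then $\|\Pi v_\ell\|_a>\kappa/(2C_P)$. The spaces are nested, so the $v_\ell$ are $a$-orthonormal. Bessel's inequality gives $\sum_\ell\|\Pi v_\ell\|_a^2\le k$. We may take $M(\kappa)=4kC_P^2/\kappa^2$.
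\end{proof}

\begin{theorem}[Linear convergence]\label{t:lin}
For both algorithms and every $0<\theta\le1$,
\[
\E_{\ell+k}\le C_{\rm lin}\,q^k\,\E_\ell\qquad(\ell,k\ge0).
\]
The factor $q<1$ depends only on $\T_0$, $\alpha$ and $\theta$. The constant $C_{\rm lin}$ depends only on these and on $\gamma$.
\end{theorem}

\begin{proof}
\step1
We freeze the right-hand side $g=G_\ell$ and argue as in \cite{CKNS}. Put $\kappa=(1-q_0^2)\theta/2$ and $d_\ell=\|(S_{\ell+1}-S_\ell)g\|_a$. The marking rule and Lemma \ref{l:fmp} give
\[
\eta_{\ell+1}(g)\le(1-2\kappa)^{1/2}\eta_\ell(g)+\Ci d_\ell.
\]
By Young's inequality, $\nu\,\eta_{\ell+1}(g)^2\le(1-\kappa)\nu\,\eta_\ell(g)^2+d_\ell^2$ for some $\nu=\nu(\kappa,\Ci)>0$. Introduce the seminorms
\[
\mathcal D_\ell(g')=\big(\|(S-S_\ell)g'\|_a^2+\nu\,\eta_\ell(g')^2\big)^{1/2}\simeq\eta_\ell(g')\le C_0\|g'\|.
\]
Galerkin orthogonality gives $\|(S-S_{\ell+1})g\|_a^2=\|(S-S_\ell)g\|_a^2-d_\ell^2$. Hence
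\[
\mathcal D_{\ell+1}(g)^2\le\mathcal D_\ell(g)^2-\kappa\nu\,\eta_\ell(g)^2\le q_1^2\,\mathcal D_\ell(g)^2,\qquad q_1^2=1-\frac{\kappa\nu}{\Cr^2+\nu}.
\]

\step2
The function $(S_{\ell+1}-S_\ell)G_\ell$ is $a$-orthogonal to $V_\ell$. So Lemma \ref{l:stab} gives
\begin{equation}\label{dG}
\|G_{\ell+1}-G_\ell\|\le\Lambda\Theta_\ell d_\ell\le\Lambda\Theta_\ell\,\mathcal D_\ell(G_\ell).
\end{equation}
It follows that $\mathcal D_{\ell+1}(G_{\ell+1})\le(q_1+C\Lambda\Theta_\ell)\,\mathcal D_\ell(G_\ell)$, with $C=C(\T_0,\alpha,\theta)$.

Put $q=(1+q_1)/2$. By Lemma \ref{l:count}, the factor $q_1+C\Lambda\Theta_\ell$ exceeds $q$ for at most $M((q-q_1)/(C\Lambda))$ indices. It never exceeds $1+C\Lambda C_P$. Multiplying the factors and using $\mathcal D_\ell(G_\ell)\simeq\E_\ell$ proves the claim.
\end{proof}

For $t>0$ put
\[
\mathbb A_t=\sup_{N\ge N_0}N^t\min_{\#\T\le N}\E_\T,\qquad\theta_*=(1+\Ci^2\Cr^2)^{-1}.
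\]
Thus $\mathbb A_t<\infty$ means that the estimator admits the rate $t$ on suitable meshes. The number $\theta_*$ depends only on $\T_0$ and $\alpha$.

\begin{theorem}[Rate optimality]\label{t:opt}
For both algorithms, every $0<\theta<\theta_*$ and every $t>0$,
\[
C^{-1}\mathbb A_t\le\sup_{\ell\ge0}N_\ell^t\,\E_\ell\le C\,\mathbb A_t.
\]
The constant $C$ depends only on $\T_0$, $\alpha$, $\theta$, $t$ and $\gamma$.
\end{theorem}

\begin{proof}
For the lower bound, take $\T=\T_\ell$ when $N_\ell\le N<N_{\ell+1}$, and use Lemma \ref{l:card}. If the loop stops at $\ell$, the minimum vanishes for $N\ge N_\ell$. For the upper bound we may assume that $\mathbb A_t<\infty$, and we consider only indices with $\E_\ell>0$.

\step1
Fix $\theta'\in(\theta,\theta_*)$. We recall the comparison argument of \cite{Ste07,CKNS} for the fixed right-hand side $G$. Let $\T'$ refine $\T_\ell$, and suppose that $\eta_{\T'}(G)\le\kappa\,\eta_\ell(G)$. Put $\U=\T_\ell\setminus\T'$ and $x=\eta_\ell(G;\U)/\eta_\ell(G)$. By Lemma \ref{l:fmp},
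\[
\eta_\ell(G;\T_\ell\cap\T')\le\eta_{\T'}(G)+\Ci\Cr\,\eta_\ell(G;\U).
\]
Thus $1-x^2\le(\kappa+\Ci\Cr x)^2$. Since $\theta'<\theta_*$, we can fix $\kappa>0$ so small that this forces $x^2\ge\theta'$.

\step2
Fix $\kappa'>0$ with $\sqrt{\theta'}(1-\kappa')-\kappa'\ge\sqrt\theta$. Call $\ell$ \emph{regular} if $C_0\|G-G_\ell\|\le\kappa'\E_\ell$. Theorems \ref{t:rel} and \ref{t:lin} show that $G_k\to G$. Summing \eqref{dG}, we get
\[
C_0\|G-G_\ell\|\le C'\E_\ell\sum_{k\ge\ell}q^{k-\ell}\Theta_k.
\]
Choose $k_0$ with $C'C_Pq^{k_0}/(1-q)\le\kappa'/2$. If $\ell$ is not regular, then $\Theta_k>\kappa'':=(1-q)\kappa'/(2C')$ for some $k\in[\ell,\ell+k_0)$. Hence at most $M'=k_0M(\kappa'')$ indices are not regular.

\step3
Let $\ell$ be regular. Let $N$ be the least integer with $N\ge N_0$ and
\[
C_1^2(1+\Ci\Cr)\,\mathbb A_tN^{-t}\le\kappa\E_\ell.
\]
Since $N_0^t\le\mathbb A_t/\E_0\le C_{\rm lin}\mathbb A_t/\E_\ell$, we have $N\lesssim(\mathbb A_t/\E_\ell)^{1/t}$.

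Take a mesh with at most $N$ elements whose estimator is at most $\mathbb A_tN^{-t}$. Let $\T'$ be a common refinement of this mesh and $\T_\ell$ with $\#\T'\le N_\ell+N$. By \eqref{eta} and \eqref{equiv}, $\eta_{\T'}(G)\le\kappa\,\eta_\ell(G)$. Step 1 and the regularity of $\ell$ give
\[
\E_\ell(\U)\ge\eta_\ell(G;\U)-\kappa'\E_\ell\ge\sqrt{\theta'}(1-\kappa')\E_\ell-\kappa'\E_\ell\ge\sqrt\theta\,\E_\ell.
\]
By the minimality of $\M_\ell$, we conclude that $\#\M_\ell\le\#\U\le N\lesssim(\mathbb A_t/\E_\ell)^{1/t}$.

\step4
At the other indices we use $n_{k+1}\le Cn_k$, which follows from Lemma \ref{l:card}. Therefore
\[
N_\ell\lesssim n_\ell\le C^{M'}\Big(N_0+\sum_{k<\ell\text{ regular}}\#\M_k\Big)\lesssim\mathbb A_t^{1/t}\sum_{k\le\ell}\E_k^{-1/t}\lesssim(\mathbb A_t/\E_\ell)^{1/t}.
\]
The last inequality follows from Theorem \ref{t:lin}. All constants have the stated dependence.
\end{proof}

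Theorem \ref{t:control} does not exclude that $u_\ell$ is nonzero on a very small set near $\partial\Omega$. This part can be removed using computed quantities only. Put
\begin{equation}\label{trim}
\rho_\ell=\max\{\rho\in[0,1]:\|u_\ell\|_{L^1(\Sigma_\rho)}\le\E_\ell^2\},\qquad
\hat u_\ell=1_{\Omega\setminus\Sigma_{\rho_\ell/2}}\,u_\ell\in U_{ad}.
\end{equation}
We can now prove the main result.

\begin{theorem}[Convergence rates]\label{t:main}
Let $\gamma,\beta>0$ and $0<\theta<\theta_*$. No condition is imposed on the mesh size of $\T_0$.
\begin{itemize}
\item[(i)] Let $f,y_d\in H^{1-\alpha/2}(\Omega)$, or more generally $f,y_d\in Y$. Then $\mathbb A_{t_*}<\infty$, and both algorithms satisfy
\[
\|y-y_\ell\|_a+\|p-p_\ell\|_a+\|u-u_\ell\|+\|\lambda-\lambda_\ell\|\lesssim\E_\ell\lesssim N_\ell^{-\frac1{2(d-1)}}.
\]
\item[(ii)] Let Assumption \ref{a:R} hold, let $\mathbb A_t<\infty$ for some $t>0$, and let $D$ be open with $\Xi\subset D\Subset U$. Then Algorithm 2 satisfies
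\[
\|u-u_\ell\|_{L^2(D)}+\|u-u_\ell\|_{L^1(\Omega)}\lesssim N_\ell^{-\min\{2t,\,m/d\}}.
\]
If $\alpha\ge d/2$, the same bound holds for $\|u-u_\ell\|_{L^2(\Omega)}$.
\item[(iii)] If $U=\Omega$ in \textup{(ii)}, then $\|u-\hat u_\ell\|_{L^2(\Omega)}\lesssim N_\ell^{-\min\{2t,\,m/d\}}$ for all sufficiently large $\ell$, without the restriction $\alpha\ge d/2$.
\end{itemize}
In particular, let $f,y_d\in H^{1-\alpha/2}(\Omega)\cap L^\infty(\Omega)\cap H^2_{\rm loc}(\Omega)$. If $d\ge3$ or $\alpha>1/4$, then \textup{(ii)} and \textup{(iii)} hold with the rate $N_\ell^{-1/(d-1)}$. If $d=2$ and $\alpha\le1/4$, they hold with every exponent smaller than $\frac34+\alpha$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{l:reg}(i), $G\in Y\times Y$. The mesh $\mathbf{GRADE}(\T_0,n)$ has at most $Cn$ elements. By \eqref{equiv} and Theorem \ref{t:graded}, its estimator is $\lesssim n^{-t_*}$. Hence $\mathbb A_{t_*}<\infty$, and Theorems \ref{t:rel} and \ref{t:opt} apply.

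(ii) For $\ell\ge1$ the mesh $\T_\ell$ is $n_\ell$-graded, and $n_\ell\simeq N_\ell$. Combine Theorems \ref{t:control} and \ref{t:opt}. The case $\ell=0$ only affects the constant.

(iii) Choose $\rho'\in(0,1]$ with $\Xi\subset\Omega_{\rho'}$. By \eqref{Z}, $\|u_\ell\|_{L^1(\Sigma_{\rho'})}\lesssim\E_\ell^r$. Since $r>2$ and $\E_\ell\to0$, we have $\rho_\ell\ge\rho'$ for large $\ell$.

Let $\rho_*\ge\rho'$ be the largest $\rho\le1$ such that $u=0$ in $\Sigma_\rho$. Suppose that $\rho_\ell>2\rho_*$ for infinitely many $\ell$. Then $2\rho_*<1$, and passing to the limit in \eqref{trim} gives $u=0$ in $\Sigma_{2\rho_*}$. This contradicts the choice of $\rho_*$.

So $\rho'/2\le\rho_\ell/2\le\rho_*$ for large $\ell$. For these indices $\|u-\hat u_\ell\|\le\|u-u_\ell\|_{\Omega_{\rho'/4}}$, and (ii) applies with $D=\Omega_{\rho'/4}$.

For the last assertion take $t=t_*$ and $U=\Omega$. Choose $m=d/(d-1)$ when this value is allowed, and any $m\in[1,\frac32+2\alpha)$ otherwise.
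\end{proof}

\section{Sharpness of the rates}

\begin{example}\label{ex}
Take $g\in C_c^\infty(\Omega)$ with $g\ge0$ and $g\not\equiv0$, and put $p=Sg$. This function is continuous, and positive in $\Omega$. Let $\gamma,u_b>0$ be arbitrary. Choose $0<\beta<\min_{\supp g}p$, and $u_a<0$ with $\gamma|u_a|>\max p$. With $c=C_P^{-4}$, set
\[
y=cSp,\qquad u=\Phi(p),\qquad f=cp-u,\qquad y_d=y-g.
\]
Then $(y,p,u)$ solves \eqref{kkt}. The data are bounded, and they belong to $Y$ by Lemma \ref{l:Y} and the Lipschitz continuity of $\Phi$. By \eqref{interior}, $y$ and $p$ are smooth in $\Omega$. By Lemma \ref{l:known}(iii), $f\in H^\tau_{\rm loc}(\Omega)$ for all $\tau<\frac32$. So all parts of Theorem \ref{t:main} apply, with $t=t_*$, $U=\Omega$ and every allowed $m$.
\end{example}

\begin{theorem}\label{t:sharp}
In Example \ref{ex}, every mesh $\T$ with $N$ elements satisfies
\[
\|p-p_\T\|_a\gtrsim N^{-1/(2(d-1))}.
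\]
For every open set $D$ with $\Xi\subset D\Subset\Omega$ there is $c_D>0$ such that every mesh with $\|z-z_\T\|_a\le c_D$ satisfies
\[
\|u-u_\T\|_D\gtrsim N^{-1/(d-1)}.
\]
\end{theorem}

\begin{proof}
\step1
Choose coordinates centered at an interior point of a facet of $\Omega$, so that $\Omega$ is locally $\{x_d>0\}$. Near the origin, $p$ and $\max\{x_d,0\}^s$ are $s$-harmonic in $\Omega$ and vanish continuously outside $\Omega$. Both are nonnegative on $\R^d$. The boundary Harnack principle \cite{Bog} says that such functions are comparable in a smaller neighborhood. Hence there are $\rho,c_1,c_2>0$ with
\[
c_1x_d^s\le p\le c_2x_d^s\qquad\text{in }B^+=B(0,2\rho)\cap\{x_d>0\}.
\]
We may assume that $\delta=x_d$ in $B^+$.

Let $\U$ be the set of elements having a face in $\{x_d=0\}$ that meets $B(0,\rho)$. Suppose that one of them has diameter at least $\rho$. It then belongs to a fixed finite family of simplices, on none of which $p$ is affine. In that case $\|Qp\|_a\gtrsim1$.

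Otherwise each $K\in\U$ lies in the closure of $B^+$, and $Pp=b\,x_d$ on $K$ for some $b\in\R$. Let $t_K=\max_Kx_d$. We distinguish two cases.
\begin{itemize}
\item If $|b|(t_K/2)^{1-s}\ge2c_2$, then $\delta^{-s}|Qp|\ge c_2$ on $K\cap\{x_d>t_K/2\}$.
\item If not, then $\delta^{-s}|Qp|\ge c_1/2$ on $K\cap\{x_d<\kappa t_K\}$, for a fixed $\kappa=\kappa(c_1,c_2,s)>0$.
\end{itemize}
In both cases $\|\delta^{-s}Qp\|_K^2\gtrsim h_K^d$. The part of $a(v,v)$ coming from $\Omega\times(\R^d\setminus\Omega)$ shows that $\|\delta^{-s}v\|\lesssim\|v\|_a$ for $v\in V$. The faces of the elements of $\U$ cover a fixed disc, so H\"older's inequality gives
\[
1\lesssim\sum_{K\in\U}h_K^{d-1}\le N^{1/d}\Big(\sum_{K\in\U}h_K^d\Big)^{(d-1)/d}\lesssim N^{1/d}\|Qp\|_a^{2(d-1)/d}.
\]
Thus $\|p-p_\T\|_a^2\ge\|Qp\|_a^2\gtrsim N^{-1/(d-1)}$.

\step2
Define $e_u,e_y,e_p$ as in the proof of Theorem \ref{t:control}, and put $X=\|Qz\|_a$. We have $e_y=S_\T e_u-Qy$ and $e_p=S_\T e_y-Qp$. Moreover $S_\T g=Pp$, $(Qp,g)=\|Qp\|_a^2$ and $(Qy,p)=C_P^4\|Qy\|_a^2$. Testing $e_p$ with $g$ therefore gives
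\[
(e_u,S_\T Pp)-(e_p,g)=\|Qp\|_a^2+C_P^4\|Qy\|_a^2-(Qy,Qp)\gtrsim X^2,
\]
because $|(Qy,Qp)|\le C_P^2\|Qy\|_a\|Qp\|_a$.

\step3
We bound the left-hand side from above. On $\supp g\subset D$, the values of $p$ lie in a compact subset of the open interval where $\Phi$ has slope $-1/\gamma$. There we have $|e_u|\gtrsim\min\{|e_p|,1\}$, and so $|e_p|\lesssim|e_u|(1+|e_p|)$. Since $\|e_p\|\lesssim1$, this gives $|(e_p,g)|\lesssim\|e_u\|_D$.

Next,
\[
S_\T Pp=c^{-1}y-(c^{-1}Qy+S_\T Qp).
\]
The first term is bounded, and the bracket has $L^2$ norm $\lesssim X$. Outside $D$ the error $e_u$ is bounded and vanishes off $Z$. By \eqref{Z} and Theorem \ref{t:rel}, $|Z|\lesssim X^r$. Consequently
\[
X^2\lesssim\|e_u\|_D+X^r+X^{1+r/2}.
\]
Since $r>2$ and $X\le\|z-z_\T\|_a\le c_D$, the last two terms can be absorbed if $c_D$ is small. Step 1 completes the proof.
\end{proof}

\section{Conclusion}

For marking parameters below a threshold independent of $\gamma$, the adaptive method of \cite{WWZ} is rate optimal without any condition on the initial mesh size. For data in $H^{1-\alpha/2}(\Omega)$ it attains the rate $N^{-1/(2(d-1))}$, which cannot be improved in general. If the data also satisfy Assumption \ref{a:R} with $m=d/(d-1)$, an added grading step doubles the rate of the control. In $L^2$ this doubled rate cannot be improved in general either.

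Three cases remain open. For $d=2$ and $\alpha\le1/4$, the kinks of the control limit our argument to exponents below $3/4+\alpha$, whereas the lower bound has exponent $1$. For $\alpha<d/2$, the improved rate in $L^2(\Omega)$ is proved for the truncated control \eqref{trim} and not for $u_\ell$ itself. Finally, we do not claim the doubled rate for the method without the grading step.

\begin{thebibliography}{99}

\bibitem{AB} G. Acosta and J. P. Borthagaray, A fractional Laplace equation: regularity of solutions and finite element approximations. \emph{SIAM J. Numer. Anal.} 55 (2017).

\bibitem{BFOQ} F. Bersetche, F. Fuica, E. Ot\'arola and D. Quero, Fractional, semilinear, and sparse optimal control: a priori error bounds. arXiv:2312.08335.

\bibitem{BHP} A. Bespalov, A. Haberl and D. Praetorius, Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems. \emph{Comput. Methods Appl. Mech. Engrg.} 317 (2017).

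\bibitem{Bog} K. Bogdan, The boundary Harnack principle for the fractional Laplacian. \emph{Studia Math.} 123 (1997).

\bibitem{BB} K. Bogdan and T. Byczkowski, Potential theory for the $\alpha$-stable Schr\"odinger operator on bounded Lipschitz domains. \emph{Studia Math.} 133 (1999).

\bibitem{BLeN} J. P. Borthagaray, D. Leykekhman and R. H. Nochetto, Local energy estimates for the fractional Laplacian. \emph{SIAM J. Numer. Anal.} 59 (2021).

\bibitem{BLiN} J. P. Borthagaray, W. Li and R. H. Nochetto, Fractional elliptic problems on Lipschitz domains: regularity and approximation. arXiv:2212.14070. The full proof of Theorem 2.3 is in their paper Quasi-linear fractional-order operators in Lipschitz domains, \emph{SIAM J. Math. Anal.} 56 (2024).

\bibitem{BN} J. P. Borthagaray and R. H. Nochetto, Constructive approximation on graded meshes for the integral fractional Laplacian. \emph{Constr. Approx.} 57 (2023).

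\bibitem{BM} G. Bourdaud and Y. Meyer, Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97 (1991).

\bibitem{CFPP} C. Carstensen, M. Feischl, M. Page and D. Praetorius, Axioms of adaptivity. \emph{Comput. Math. Appl.} 67 (2014).

\bibitem{CKNS} J. M. Casc\'on, C. Kreuzer, R. H. Nochetto and K. G. Siebert, Quasi-optimal convergence rate for an adaptive finite element method. \emph{SIAM J. Numer. Anal.} 46 (2008).

\bibitem{DXZ} X. Dai, J. Xu and A. Zhou, Convergence and optimal complexity of adaptive finite element eigenvalue computations. \emph{Numer. Math.} 110 (2008).

\bibitem{DGO} M. D'Elia, C. Glusa and E. Ot\'arola, A priori error estimates for the optimal control of the integral fractional Laplacian. arXiv:1810.04262.

\bibitem{DS} T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34 (1980).

\bibitem{Fae} B. Faermann, Localization of the Aronszajn--Slobodeckij norm and application to adaptive boundary element methods. Part II. \emph{Numer. Math.} 92 (2002).

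\bibitem{FKM} M. Faustmann, M. Karkulik and J. M. Melenk, Local convergence of the FEM for the integral fractional Laplacian. arXiv:2005.14109.

\bibitem{FMP} M. Faustmann, J. M. Melenk and D. Praetorius, Quasi-optimal convergence rate for an adaptive method for the integral fractional Laplacian. \emph{Math. Comp.} 90 (2021); arXiv:1903.10409.

\bibitem{Fei} M. Feischl, Inf-sup stability implies quasi-orthogonality. \emph{Math. Comp.} 91 (2022).

\bibitem{FN} M. Feischl and D. Niederkofler, Quasi-orthogonality is a geometric property. arXiv:2611.25919.

\bibitem{FR} X. Fern\'andez-Real and X. Ros-Oton, \emph{Integro-Differential Elliptic Equations}. Birkh\"auser (2024).

\bibitem{GY} W. Gong and N. Yan, Adaptive finite element method for elliptic optimal control problems: convergence and optimality. \emph{Numer. Math.} 135 (2017).

\bibitem{Gri} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}. Pitman (1985).

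\bibitem{Hin} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case. \emph{Comput. Optim. Appl.} 30 (2005).

\bibitem{KRS} K. Kohls, A. R\"osch and K. G. Siebert, A posteriori error analysis of optimal control problems with control constraints. \emph{SIAM J. Control Optim.} 52 (2014).

\bibitem{NS} J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28 (1974).

\bibitem{Ota} E. Ot\'arola, An adaptive finite element method for the sparse optimal control of fractional diffusion. arXiv:1906.00540.

\bibitem{Sil} L. Silvestre, Regularity of the obstacle problem for a fractional power of the Laplace operator. \emph{Comm. Pure Appl. Math.} 60 (2007).

\bibitem{Sta} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. \emph{Comput. Optim. Appl.} 44 (2009).

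\bibitem{Ste07} R. Stevenson, Optimality of a standard adaptive finite element method. \emph{Found. Comput. Math.} 7 (2007).

\bibitem{Ste08} R. Stevenson, The completion of locally refined simplicial partitions created by bisection. \emph{Math. Comp.} 77 (2008).

\bibitem{WW} G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011).

\bibitem{WWZ} F. Wang, Q. Wang and Z. Zhou, Adaptive finite element approximation of sparse optimal control with integral fractional Laplacian. arXiv:2309.08130.

\end{thebibliography}

\end{document}
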